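\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}

\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\wee}{\bar{w}_{ee}}
\newcommand{\wei}{\bar{w}_{ei}}
\newcommand{\wie}{\bar{w}_{ie}}

\begin{document}

\title{A short proof of the plane attractor in balanced ring networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ring network with cosine weights and a piecewise linear, zero-threshold firing rate can be tuned to store both the position and the amplitude of a bump of activity. We give a short proof of this result of Carroll, Josi\'c and Kilpatrick. Pairing opposite points of the ring cancels the rectification, so that a whole disc of bumps is stationary. In a single population, one inequality then shows that every solution converges to a point of the disc and that every such point is Lyapunov stable. With separate excitatory and inhibitory populations, the trace and determinant of a $2\times2$ matrix show that the bumps are linearly neutrally stable exactly when the inhibitory time constant is below $\pi^2/16$. We also prove that, with recurrent excitation fixed at its tuned value, an unbalanced network has at most two bumps up to rotation, a fact previously observed numerically.

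\medskip\noindent\textbf{Keywords} bump attractor $\cdot$ neural field $\cdot$ neutral stability $\cdot$ excitation-inhibition balance
\end{abstract}

\section{Introduction}

When an animal holds a location in memory, neurons tuned to that location keep firing after the cue has gone \citep{funahashi89}. Ring networks model this activity as a bump, which rotational symmetry allows to rest at any position \citep{amari77,benyishai95,compte00}. \citet{carroll14} showed that suitable tuning frees the amplitude as well. The stationary states then fill a disc, in which the angle records the cue and the radius can record its certainty. They found the required balance of excitation and inhibition, and determined how fast inhibition must be for the bumps to remain neutrally stable.

Their derivation proceeds through Fourier coefficients. The self-consistency and stability integrals are evaluated below and above saturation, and attraction to the disc is inferred from the signs of the resulting expressions. For two populations, stability is read from the characteristic polynomial of a $6\times 6$ matrix, and a continuum under excess excitation is excluded numerically. We know of no other derivation of the whole result, but several works are close to parts of it. The reduction to a few Fourier modes is classical \citep{benyishai95,hansel98,veltz10}. For one population with a cosine kernel, \citet{kilpatrick13} reduce linear stability to a $2\times2$ problem, which gives the two neutral eigenvalues but no global information. \citet{cihak24} obtain a scalar amplitude equation from a fixed-shape ansatz. \citet{suarez21} study a related two population ring with piecewise linear rates, where bump stability is determined numerically.

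Our proof starts from the fact that two rectified signals in antiphase have a linear difference. This is the familiar push-pull principle from models of simple cells \citep{carandini99}. A cosine kernel subtracts the outputs of opposite points of the ring, so on a sinusoidal profile it sees no rectification at all. The disc of bumps follows immediately. Saturation can only pull a profile toward the disc, and its size never has to be computed. The same symmetry makes the linearized feedback a projection. This gives the single population spectrum and the diffusion coefficients, and it leaves only two variables to examine in the two population problem.

The argument uses only calculus and elementary facts about differential equations. It also proves the two steps that were previously inferred or computed, namely convergence from arbitrary initial data in one population and the count of bumps under excess excitation. One assertion of the original paper needs a hypothesis: balance is necessary for a continuum once either the profile or the strength of excitation is fixed, but not when both are free (Section~\ref{sec:imbalance}).

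\section{Ring networks and the disc of bumps}
\label{sec:model}

We use the models of \citet{carroll14}, and refer throughout to the arXiv version of that paper. Profiles are continuous $2\pi$-periodic functions with the supremum norm $\|\cdot\|$. Integrals without limits are over $[-\pi,\pi]$, and $z_+=\max\{z,0\}$. The synaptic input $u(x,t)$ of a single population obeys
\begin{equation}\label{eq:single}
u_t=-u+\int \bigl(w_0+w_1\cos(x-y)\bigr)f(u(y,t))\dd y+I(x,t),
\qquad f(u)=\min\{1,su_+\},
\end{equation}
with gain $s>0$ and $w_1>0$. With a separate inhibitory population $v(x,t)$, the model is
\begin{equation}\label{eq:ei}
\begin{aligned}
u_t&=-u+\wee\int\bigl(1+\cos(x-y)\bigr)f(u(y,t))\dd y-\wie\int v(y,t)\dd y+I(x,t),\\
\tau v_t&=-v+\wei\int\bigl(1+\cos(x-y)\bigr)f(u(y,t))\dd y,
\end{aligned}
\end{equation}
where $\wee,\wei,\wie,\tau>0$. Both vector fields are globally Lipschitz, so solutions exist for all time and are unique.

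At a stationary solution $(U,V)$ of Eq.~\eqref{eq:ei}, the second equation determines $V$ from $U$. Substituting it in the first gives the stationary form of Eq.~\eqref{eq:single}, with
\begin{equation}\label{eq:effective}
w_0=\wee-2\pi\wei\wie,\qquad w_1=\wee.
\end{equation}
With this identification the two networks have the same stationary profiles $U$. We call a nonconstant stationary profile a \emph{bump}, and set
\[
\D=\{A\cos(x-\Delta):\ 0\le A\le 1/s,\ \Delta\in\mathbb{R}\}.
\]
The result developed in Sections 3.1, 3.2, 4.1 and 4.2 of \citet{carroll14} can be stated as follows.

\begin{theorem}
Let $I=0$.
\begin{enumerate}
\item[(a)] In either network, a nonzero element of $\D$ is stationary if and only if
\begin{equation}\label{eq:tuning}
w_0=0,\qquad w_1=\frac{2}{\pi s}.
\end{equation}
Under this tuning, the set of stationary profiles is exactly $\D$.

\item[(b)] In the single population tuned by Eq.~\eqref{eq:tuning}, every solution converges uniformly to a point of $\D$, and every point of $\D$ is Lyapunov stable. The solution starting at $A\cos(x-\Delta)$ with $A>1/s$ tends to $s^{-1}\cos(x-\Delta)$. At each bump $U$ the linearization has spectrum $\{0,-1\}$. The eigenvalue $0$ is semisimple, and its eigenspace is spanned by the amplitude mode $U$ and the position mode $U'$.

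\item[(c)] In either network, let $w_1=2/(\pi s)$. If $w_0<0$, the only stationary profile is zero. If $w_0>0$, there are at most two bumps up to rotation, and each has a peak above $1/s$.

\item[(d)] In the two population network tuned by Eq.~\eqref{eq:tuning}, the spectrum of the linearization at each bump consists of $0$, $-1$, $-1/\tau$ and the roots of
\begin{equation}\label{eq:quadratic}
\tau\lambda^2+(1-\tau)\lambda+1-\frac{16}{\pi^2}\tau=0.
\end{equation}
If $\tau<\pi^2/16$, every solution of the linearized system converges exponentially to a linear combination of the neutral modes $(U,V)$ and $(U',V')$. If $\tau=\pi^2/16$, some solution grows linearly, and if $\tau>\pi^2/16$, some solution grows exponentially.
\end{enumerate}
\end{theorem}

The rest state $U=0$ is omitted from the spectral statements because the vector fields are not differentiable there. Multiplying $u,v,I,w_0,w_1,\wee,\wei$ by $s$ reduces both models to the case $s=1$, which we assume in the proofs.

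\section{The attractor of a single population}

We first compute the feedback generated by a sinusoidal profile, which proves (a). The same formula controls arbitrary solutions and gives (b). The responses to input and to weak noise are then short consequences.

\subsection{Stationary bumps}

Let $\Pl$ be the plane spanned by $\cos x$ and $\sin x$, and let
\[
Pg(x)=\frac1\pi\int\cos(x-y)g(y)\dd y
\]
be the Fourier projection onto it, so that $\|Pg\|\le2\|g\|$. Take $p=A\cos(x-\Delta)$ with $A\ge0$. The shift $y\mapsto y+\pi$ changes the sign of both $p$ and the kernel, so $Pf(p)=-Pf(-p)$. Since $f(p)-f(-p)=p-\operatorname{sgn}(p)(|p|-1)_+$, and this function is even about $\Delta$, we obtain
\begin{equation}\label{eq:key}
2Pf(p)=p-\gamma(A)\cos(x-\Delta),\qquad
\gamma(A)=\frac1\pi\int\bigl(A|\cos y|-1\bigr)_+|\cos y|\dd y.
\end{equation}
All we need about $\gamma$ is that it vanishes for $A\le1$ and is positive for $A>1$.

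For $0<A\le1$, the feedback in Eq.~\eqref{eq:single} is therefore $w_0\int f(p)\dd y+(\pi w_1/2)\,p$. As $\int f(p)\dd y>0$, this equals $p$ exactly when Eq.~\eqref{eq:tuning} holds. The tuned network is
\begin{equation}\label{eq:tuned}
u_t=-u+2Pf(u).
\end{equation}
Its stationary profiles lie in $\Pl$, and by Eq.~\eqref{eq:key} they are those with $\gamma(A)=0$. This proves (a).

\subsection{Stability of the bumps}

Split a solution of Eq.~\eqref{eq:tuned} as $u=p+r$, where $p=Pu=A\cos(x-\Delta)$. By Eq.~\eqref{eq:key},
\begin{equation}\label{eq:split}
r_t=-r,\qquad p_t=-\gamma(A)\cos(x-\Delta)+\eta,
\end{equation}
where $\eta=2P\bigl(f(p+r)-f(p)\bigr)$ satisfies $\|\eta\|\le4\e^{-t}\|r(0)\|$. On $\Pl$ the norm is the Euclidean length of the pair of Fourier coefficients, and $A=\|p\|$. The excess amplitude $h=(A-1)_+$ is thus locally Lipschitz, and almost everywhere
\[
\dot h\le-\gamma(A)+\|\eta\|.
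\]
Where $A>1$ this follows from the radial component of Eq.~\eqref{eq:split}. Where $A\le1$ we have $\gamma(A)=0$, and $h$ is at its minimum, so $\dot h=0$ if it exists. Integrating gives $\int_0^\infty\gamma(A)\dd t\le h(0)+4\|r(0)\|$. Since $\|u_t\|\le\gamma(A)+\|\eta\|+\|r\|$, it follows that
\begin{equation}\label{eq:length}
\int_0^\infty\|u_t\|\dd t\le h(0)+9\|r(0)\|.
\end{equation}
Every trajectory has finite length, so it converges. The limit is stationary and hence lies in $\D$. The right side of Eq.~\eqref{eq:length} is continuous in the initial profile and vanishes on $\D$, which gives Lyapunov stability. If $r(0)=0$, then $\eta=0$, so $\Delta$ is constant and $\dot A=-\gamma(A)$. An amplitude above $1$ therefore decreases to $1$.

To linearize at a bump, rotate it so that $U=A\cos x$ with $0<A\le1$, and let $\chi$ be the indicator of $|x|<\pi/2$. The remainder $f(U+\psi)-f(U)-\chi\psi$ is bounded by $\|\psi\|$, and vanishes unless $U$ is within $\|\psi\|$ of $0$ or $1$. Its $L^1$ norm is thus $o(\|\psi\|)$, even when $A=1$. The linearization of Eq.~\eqref{eq:tuned} is consequently $K-\Id$, where
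\begin{equation}\label{eq:K}
K\psi(x)=\frac2\pi\int_{-\pi/2}^{\pi/2}\cos(x-y)\psi(y)\dd y.
\end{equation}
The range of $K$ lies in $\Pl$. For $\psi\in\Pl$ the integrand has period $\pi$ in $y$, so $K\psi=P\psi=\psi$. Hence \emph{$K$ is a projection onto $\Pl$}. The linearization is $0$ on $\Pl=\operatorname{span}\{U,U'\}$ and $-\Id$ on the complementary space $\ker K$. This completes the proof of (b).

\subsection{Response to input}

Start the tuned network at rest and apply $I=I_0(t)\cos x$, where $I_0\ge0$ is piecewise continuous and vanishes after time $T_0$. By Eq.~\eqref{eq:key}, the solution is $A(t)\cos x$ with $\dot A=I_0-\gamma(A)$. The amplitude integrates the input until it reaches $1$. If it does so, it never falls below $1$ again, and it tends to $1$ once the input ends. In the original units, the stored amplitude is
\[
\lim_{t\to\infty}A(t)=\min\Bigl\{\int_0^{T_0}I_0(t)\dd t,\ \frac1s\Bigr\}.
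\]

\subsection{Response to weak noise}

Let $W$ be a Wiener process, jointly continuous in $(x,t)$, with $\langle W(x,t)W(y,t)\rangle=tC(x-y)$. Consider
\[
{\rm d}\U=\bigl[-\U+2Pf(\U)\bigr]\dd t+\varepsilon^{1/2}\dd W,\qquad \U(\cdot,0)=U=A\cos x,\quad 0<A\le1.
\]
Define the amplitude shift $\xi$ and the position $\Delta\in(-\pi,\pi]$ by $K\U=(A+\xi)\cos(x-\Delta)$, with $A+\xi\ge0$. This is the least squares fit of a sinusoid to $\U$ on the initially active half of the ring.

Fix a noise path and a bounded time interval. Gronwall's inequality gives $\|\U-U\|=O(\varepsilon^{1/2})$, so the drift is $(K-\Id)(\U-U)+o(\varepsilon^{1/2})$. Because $K(K-\Id)=0$,
\[
K\U=U+\varepsilon^{1/2}KW+o(\varepsilon^{1/2}).
\]
Thus $\varepsilon^{-1/2}\xi$ and $\varepsilon^{-1/2}A\Delta$ converge, as $\varepsilon\to0$, to the cosine and sine coefficients of $KW$. To leading order $\xi$ and $\Delta$ are Brownian motions, and Eq.~\eqref{eq:K} gives their variances per unit time:
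\begin{equation}\label{eq:diffusion}
\begin{aligned}
D_\xi&=\frac{4\varepsilon}{\pi^2}\int_{-\pi/2}^{\pi/2}\int_{-\pi/2}^{\pi/2}\cos x\cos y\,C(x-y)\dd x\dd y,\\
D_\Delta&=\frac{4\varepsilon}{\pi^2A^2}\int_{-\pi/2}^{\pi/2}\int_{-\pi/2}^{\pi/2}\sin x\sin y\,C(x-y)\dd x\dd y.
\end{aligned}
\end{equation}
These formulas keep their form in the original units. For $C(x)=\cos x$ they give $D_\xi=\varepsilon$ and $D_\Delta=\varepsilon/A^2$, the values that \citet{carroll14} obtain from the adjoint nullspace. Rigorous small-noise expansions for other neural field patterns are developed, for example, by \citet{lang15}.

\section{Balance and the speed of inhibition in two populations}

By Eq.~\eqref{eq:effective}, the condition $w_0=0$ is the balance $\wee=2\pi\wei\wie$. We first show that breaking it at fixed $\wee$ destroys the continuum of amplitudes, which is (c). We then prove (d). The two arguments are independent.

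\subsection{Stationary bumps away from balance}
\label{sec:imbalance}

Let $w_1=2/\pi$. After a rotation, any stationary profile is $U=c+A\cos x$ with $A\ge0$ and
\begin{equation}\label{eq:coeff}
c=w_0\int f(U)\dd y,\qquad A=\frac2\pi\int\cos y\,f(U)\dd y.
\end{equation}
If $A=0$ and $w_0<0$, then $c\le0$, so $f(U)=0$ and $U=0$. Suppose that $A>0$. Integrating the second equation by parts, as in \citet{kilpatrick13}, gives $\int\sin^2y\,f'(U)\dd y=\pi/2$. The part of $[0,\pi]$ where $0<U<1$ is therefore an interval whose endpoints $b<a$ satisfy
\begin{equation}\label{eq:half}
\int_b^a\sin^2y\dd y=\frac\pi4.
\end{equation}
Each half of $[0,\pi]$ contributes exactly $\pi/4$ to the integral of $\sin^2$. Hence $b\le\pi/2\le a$, so $c=U(\pi/2)\ge0$ and $w_0\ge0$. Excess inhibition thus admits no bump. If $b=0$, then $a=\pi/2$, $c=0$ and $w_0=0$. For $w_0>0$ we must therefore have $b>0$, so that $a>\pi/2$ and $U(0)>U(b)=1$.

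It remains to count these saturated bumps. According to whether $a<\pi$ or $a=\pi$, Eq.~\eqref{eq:half} leaves the profiles
\[
U=\frac{\cos x-\cos a}{\cos b-\cos a}\quad(\pi/2<a<\pi),
\qquad\text{or}\qquad U=1+A\cos x\quad(0<A\le1).
\]
In the first family $b\in(0,\pi/2)$ is a function of $a$, with $b'=\sin^2a/\sin^2b$. The families join at $1+\cos x$ into one arc, traversed by increasing $a$ and then decreasing $A$. The remaining condition in Eq.~\eqref{eq:coeff} is $R=1/w_0$, where $R=c^{-1}\int f(U)\dd y$ is continuous along the arc.

On the second family, $R=2\pi-2A$ increases strictly along the arc. On the first, $R=2(g(b)-g(a))/\cos a$, where $g(a)=\frac12\int(\cos y-\cos a)_+\dd y=\sin a-a\cos a$. Set
\[
m=1-\frac{b\cos a}{\sin b}>1,\qquad H=g(b)-m\sin a.
\]
Differentiating with respect to $a$ gives
\[
R'=\frac{2\sin a}{\cos^2a}\,H,\qquad
H'=|\cos a|\Bigl(m-\frac{g(b)\sin^3a}{\sin^4b}\Bigr).
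\]
At a zero of $H$ we have $\sin a<g(b)<\sin b$, and so $H'>0$. Thus $H$ has at most one zero, where it passes from negative to positive. The whole arc consequently consists of at most one piece on which $R$ strictly decreases, followed by one on which it strictly increases. The equation $R=1/w_0$ has at most two solutions, which proves (c).

The hypothesis on $w_1$ in (c) cannot be dropped. For any $a\in(0,\pi]$, substitution shows that $A(\cos x-\cos a)$ is stationary for all $0<A\le1/(1-\cos a)$ when
\begin{equation}\label{eq:other}
w_0=-\frac{\cos a}{2g(a)},\qquad w_1=\frac1{a-\sin a\cos a}.
\end{equation}
These are the standard self-consistency relations of the threshold-linear ring without input \citep{benyishai95,hansel98}. The choice $a=\pi/2$ gives $\D$, and $a=\pi$ gives the tuning $w_1=2w_0=1/\pi$ of the fully active bumps also noted by \citet{carroll14}. Their Section 3.1 asserts that no other unsaturated bumps occur, but the remaining values of $a$ are counterexamples. In particular, $a<\pi/2$ gives a continuum under excess inhibition, at a larger value of $w_1$.

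\subsection{Stability of the balanced bumps}

Assume Eq.~\eqref{eq:tuning}, and let $U=A\cos x$ with $0<A\le1$. Write $\ell\psi=\frac2\pi\int_{-\pi/2}^{\pi/2}\psi\dd y$. Perturbations $(\psi,\phi)$ of $(U,V)$ obey the linearized system
\[
\psi_t=(K-\Id)\psi+q,\qquad
\tau\phi_t=-\phi+\frac{\wei}{\wee}(K\psi+\ell\psi),
\]
where $q=\ell\psi-\wie\int\phi\dd y$ is the momentary excess of uniform excitation over inhibition. Integrating the second equation over the ring and using balance gives $\tau\wie\int\phi_t\dd y=q$. Therefore
\[
\dot q=\ell\psi_t-q/\tau.
\]
We use $q$ as a coordinate in place of the mean of $\phi$, and denote the mean-zero part of $\phi$ by $\tilde\phi$. We also split $\psi=c+p+\rho$ into its mean $c$, its part $p\in\Pl$, and its higher harmonics $\rho$. With $\kappa=4/\pi$, we have $K1=\kappa\cos x$, $\ell1=2$ and $\ell\cos=\kappa$. Since $Kp=p$, the system becomes
\begin{equation}\label{eq:triangular}
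\begin{aligned}
\rho_t&=-\rho,\\
\dot c&=q-c,\qquad \dot q=2(q-c)+\kappa^2c-q/\tau+\ell(K\rho-\rho),\\
p_t&=\kappa c\cos x+K\rho,\\
\tau\tilde\phi_t&=-\tilde\phi+(\wei/\wee)K\psi.
\end{aligned}
\end{equation}
Each line is driven only by the lines above it. The diagonal blocks are $-\Id$, $B$, $0$ and $-\Id/\tau$, where
\[
B=\begin{pmatrix}-1&1\\ \kappa^2-2&2-1/\tau\end{pmatrix},\qquad
\operatorname{tr}B=1-\frac1\tau,\qquad \det B=\frac1\tau-\frac{16}{\pi^2}.
\]
Each block is a scalar or a finite matrix, so the spectrum is the union of their spectra. The characteristic equation of $B$ is Eq.~\eqref{eq:quadratic}.

If $\tau<\pi^2/16$, then also $\tau<1$, so $B$ has negative trace and positive determinant. Hence $\rho$, $c$ and $q$ decay exponentially. By the last two lines of Eq.~\eqref{eq:triangular}, $p$ and $\tilde\phi$ converge exponentially, and in the limit $\tilde\phi=(\wei/\wee)p$. The limits form the two-dimensional kernel of the linearization. It is spanned by $(U,V)$ and $(U',V')$, which are obtained by differentiating the stationary family in amplitude and in position.

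If $\tau>\pi^2/16$, then $\det B<0$ and $B$ has a positive eigenvalue, which gives exponential growth. If $\tau=\pi^2/16$, the first three lines of Eq.~\eqref{eq:triangular} are solved by $\rho=0$, $c=q=1$ and $p=\kappa t\cos x$, which gives linear growth. This proves (d) and completes the proof of the theorem. \qed

\section{Discussion}

We have derived the plane attractor from the cancellation of rectification between opposite points of the ring. Identity \eqref{eq:key} replaces the evaluation of the saturated integrals, and the projection $K$ replaces both the eigenvalue calculation and the adjoint problem. In two populations, the projection property removes the amplitude and position modes from the feedback loop. What remains is the interaction of the mean input $c$ with the imbalance $q$. A uniform excess of input raises the amplitude at rate $4/\pi$, and each unit of amplitude returns $4/\pi$ units of uniform excitation. The rate $1/\tau$ of inhibition must exceed the product of these two factors, which explains the threshold $\pi^2/16$.

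For two populations the stability statement is linear, as it is in \citet{carroll14}. We have not treated noise in that network, which they explore by simulation, or the stability of the isolated bumps that occur under excess excitation. It would be interesting to know for which $\tau$ the balanced two population network has a global convergence property like that of the single population.

\end{document}
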